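# How Many Tasks Does It Take to Lose Rank? An Exact Law for Orthonormalized Multi-Objective Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective steepest descent under the spectral norm chooses task weights by minimizing the nuclear norm of the aggregate gradient. If the minimizer has full rank, its polar factor is the optimal update, and the MOON optimizer is derived from this fact. However, nuclear-norm minimization favors low rank. We ask how many tasks it takes for the full-rank hypothesis to fail, and we answer this for Gaussian task gradients. When the weights are only required to sum to one, the probability of full rank is exactly a tail probability of an explicit sum of Bernoulli variables, for every layer shape and task covariance. For $m=O(n)$ independent tasks on an $n\times n$ layer with simplex weights, the failure probability is asymptotic to $1-e^{-x-x^2/2}$, where $x=3\pi(m-1)/(8n)$. Rectangular layers keep full rank far longer, with a Tracy–Widom transition for sum-to-one weights. These results follow from a finite-dimensional identity that holds for every norm.

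## 1 Introduction

A model trained on several tasks needs an update that serves all of them. The classical choice is the shortest convex combination of the task gradients (Fliege and Svaiter, 2000; Sener and Koltun, 2018). For matrix parameters, the spectral norm gives a different notion of steepest descent, whose single-task update is the polar factor of the gradient (Bernstein and Newhouse, 2024).

Zhou et al. (2026) join these ideas in MOON. They minimize the nuclear norm of a weighted sum of task gradients and show that its polar factor is the steepest common descent direction, *provided that the minimizer has full rank*. This hypothesis looks generic, because a random matrix has full rank. But the minimizer is selected by a norm with a kink at every rank-deficient matrix, so it can be singular on an open set of inputs.

How likely is this? Worst-case theory guarantees an orthonormal optimum on a $p\times q$ layer for at most $p-q+1$ tasks (Song and Xia, 2023), which on a square layer means one task. Average-case methods for convex programs describe the solution to leading order, and so do not separate corank zero from corank one. We instead compute the distribution of the solution exactly.

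We make three contributions. **(1)** For an arbitrary norm, we express the law of the optimal primal–dual pair through the proximal map of one Gaussian vector. **(2)** For the nuclear norm, we obtain the full distribution of the rank and a short formula for the probability of full rank. **(3)** We derive the limit laws. Square $n\times n$ layers lose rank at order $n$ tasks, and layers with any other fixed aspect ratio lose it at order $pq$ tasks.

## 2 Background

**Multi-Objective Steepest Descent.** Let $G_1,\dots,G_m\in\mathbb R^{p\times q}$ be the task gradients, with $p\ge q$, and put $G(z)=\sum_i z_iG_i$. We write $d=p-q$ and $r=m-1$, and $|\cdot|$ for the Euclidean or Frobenius norm. Up to the length of the step, the steepest common descent direction $W$ and the task weights $z$ solve

$$
\max_{\|W\|_{S_\infty}\le1}\ \min_i\,\langle G_i,W\rangle=\min_{z\in\Delta_m}\|G(z)\|_{S_1}. \tag{1}
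$$

**Proposition 1** (Zhou et al., 2026, Proposition 3). *If $z$ is optimal in (1) and $G(z)$ has full rank, then $\operatorname{Polar}(G(z))$ is the optimal direction.*

Our exact formulas concern the affine relaxation

$$
\max\{t:\ \|W\|_{S_\infty}\le1,\ \langle G_i,W\rangle=t\ \ \forall i\}=\min_{\mathbf 1^\top z=1}\|G(z)\|_{S_1}. \tag{2}
$$

We denote its solutions by $W^*$, $z^*$ and $G^*=G(z^*)$. If these are unique and $z^*>0$, complementary slackness shows that they are also the unique solutions of (1).

**Gaussian Tasks.** We use the following model.

**Assumption 1.** We have $2\le m\le pq$. The $pq$ vectors $((G_1)_{ab},\dots,(G_m)_{ab})$ are independent $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$.

The covariance does not affect the rank in (2). Substitute $u=\Sigma^{1/2}z$ and rotate so that the constraint fixes the first coordinate of $u$. Then $G(z)$ is a constant positive multiple of $X_0+By$, where $y\in\mathbb R^r$ is free, and $X_0\in\mathbb R^N$ and $B\in\mathbb R^{N\times r}$ are independent standard Gaussians with $N=pq$.

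## 3 The Rank of the Optimal Aggregate Gradient

We begin with a general identity. Let $C\subset\mathbb R^N$ be compact and convex with the origin in its interior, and let $f(X)=\max_{W\in C}\langle X,W\rangle$. Every norm has this form. An *optimal pair* for $\min_y f(X_0+By)$ consists of $X^*=X_0+By^*$ and $W^*\in\partial f(X^*)$ with $B^\top W^*=0$.

Let $\Pi$ be the Euclidean projection onto $C$. For $Z\in\mathbb R^N$ and $\lambda>0$, define

$$
W_\lambda=\Pi(Z/\lambda),\qquad X_\lambda=Z-\lambda W_\lambda=\operatorname{prox}_{\lambda f}(Z),\qquad J_\lambda=D\Pi(Z/\lambda).
$$

For almost every $Z$, the matrix $J_\lambda$ exists and is symmetric, with eigenvalues $j_1,\dots,j_N\in[0,1]$. Working in an orthonormal eigenbasis, for $S\subset[N]$ set

$$
\pi_S=\prod_{e\in S}j_e\prod_{e\notin S}(1-j_e),\qquad \theta_S=\frac{|(W_\lambda)_S|^2}{|W_\lambda|^2}.
$$

The sum in the next theorem does not depend on the choice of eigenbasis.

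**Theorem 1 (Law of the Optimal Pair).** *Let $1\le r<N$. The optimal pair is almost surely unique. Let $Z$ be standard Gaussian, and let $\varphi\ge0$ be Borel with $\varphi(cX,W)=\varphi(X,W)$ for all $c>0$. Then*

$$
\mathbb E\,\varphi(X^*,W^*)=\int_0^\infty\mathbb E\Big[\varphi(X_\lambda,W_\lambda)\sum_{|S|=r}\pi_S\big\{r(1-\theta_S)+\lambda f(X_\lambda)\theta_S\big\}\Big]\frac{d\lambda}{\lambda}. \tag{3}
$$

Appendix A.2 contains the proof. We now take $f$ to be the nuclear norm. Let $s_1<\dots<s_q$ be the singular values of a standard Gaussian $p\times q$ matrix $Z$, in **increasing** order, and put $s_0=0$ and $\bar s_i=\min(s_i,\lambda)$. Given $Z$, let $K(\lambda)$ be a sum of independent Bernoulli variables with the $pq$ parameters

$$
\frac{\bar s_i+\bar s_j}{s_i+s_j},\quad \frac{\bar s_j-\bar s_i}{s_j-s_i}\ \ (i<j);\qquad \frac{\bar s_i}{s_i}\ \ (d\text{ copies of each});\qquad \mathbf 1\{s_i<\lambda\}. \tag{4}
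$$

Define $R=K(s_1)$. Its nonzero parameters are

$$
\frac{2s_1}{s_i+s_j}\ \ (i<j),\qquad\qquad \frac{s_1}{s_i}\ \ (d\text{ copies of each}).
$$

The law of $R$ depends only on the shape of the layer.

**Theorem 2 (Exact Rank Law).** *Under Assumption 1, the following events agree almost surely: $G^*$ has full rank; $W^*=\operatorname{Polar}(G^*)$; all singular values of $W^*$ lie in $\{0,1\}$. Their probability is*

$$
\boxed{\ \mathbb P(G^*\text{ has full rank})=\mathbb P(R\ge m-1).\ } \tag{5}
$$

*More generally, for $0\le k<q$ and $\theta=\sum_{i\le k}s_i^2\big/\sum_{i\le q}\bar s_i^{\,2}$,*

$$
\mathbb P(\operatorname{rank}G^*=q-k)=\mathbb E\int_{s_k}^{s_{k+1}}\mathbb P(K(\lambda)=r\mid Z)\Big\{r(1-\theta)+\lambda\theta\sum_{i>k}(s_i-\lambda)\Big\}\frac{d\lambda}{\lambda}. \tag{6}
$$

The proof is in Appendix A.3. By the first assertion, once rank is lost the optimal direction is almost surely not the polar factor of any matrix. Changing the weights or the momentum cannot recover it.

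**Remark: Comparison with the worst case.** Exactly $d$ parameters of $R$ equal one, and $\binom q2+dq$ are positive. Hence full rank has probability one precisely when $m\le p-q+1$, which is the range of Song and Xia (2023). It has probability zero precisely when $m-1$ exceeds $\binom q2+dq$, the dimension of the Stiefel manifold. Equation (5) gives every value in between.

### 3.1 Simplex Weights

To return from (2) to (1), we show that the optimal weights are positive with high probability.

**Assumption 2.** The covariance satisfies $\Sigma_{ii}=1$ and $\Sigma_{ij}=\varrho$ for $i\ne j$. We put $\eta^2=(1+(m-1)\varrho)/(1-\varrho)$.

Independent tasks have $\eta=1$. Small $\eta$ describes gradients that nearly cancel, as they do near a Pareto-stationary point with balanced weights.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Let $f$ be a $\Lambda$-Lipschitz norm, and let $z^*$ minimize $f(G(z))$ subject to $\mathbf 1^\top z=1$. If $t>0$ and $\delta:=\Lambda(\sqrt m+t)/\mathbb Ef(Z)<1$, then*

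$$
\mathbb P\big(\min_i z_i^*\le0\big)\le 2e^{-t^2/2}+m\exp\Big(-\frac{(1-\delta)^2}{8\eta^2\delta}\Big).
$$

For the nuclear norm, $\Lambda=\sqrt q$. The proof is in Appendix A.4.

### 3.2 Asymptotic Analysis

For large layers we will show that the conditional mean of $R$ is close to $s_1\|Z\|_{S_1}$. The number of tasks that a layer tolerates is therefore governed by the smallest singular value of a Gaussian matrix of the same shape. We first consider square layers. Let $\xi_1<\xi_2<\cdots$ be the hard-edge limit of $(\sqrt n\,s_i)_{i\ge1}$.

**Theorem 3 (Square Layers).** *Let Assumption 1 hold with $p=q=n\to\infty$ and $2\le m=O(n)$. Put $x=3\pi(m-1)/(8n)$.*

*(a) The probability that $G^*$ is singular is $(1+o(1))\big(1-e^{-x-x^2/2}\big)$.*

*(b) If $x\to x_0\in(0,\infty)$, then $n-\operatorname{rank}G^*$ converges in distribution to $\#\{i:\xi_i\le x_0\}$.*

*Under Assumption 2 with bounded $\eta$, both statements also hold for the simplex problem (1).*

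Part (a) is a relative estimate, so it covers a fixed number of tasks. The failure probability is then asymptotic to $3\pi(m-1)/(8n)$. Sharing the weights across layers leaves the linear term of the exponent unchanged.

**Corollary 1 (Several Layers).** *Fix $\omega_1,\dots,\omega_L>0$ with sum one. Suppose that $L$ layers of size $n\times n$ independently satisfy Assumption 1 with the same $\Sigma$, and that $z^*$ minimizes $\sum_l\omega_l\|G^{l}(z)\|_{S_1}$ subject to $\mathbf 1^\top z=1$. If $x\to x_0\in(0,\infty)$, then*

$$
\mathbb P\big(\text{every }G^l(z^*)\text{ has full rank}\big)\to\exp\Big(-x_0-\frac{x_0^2}{2}\sum_l\omega_l^2\Big).
$$

*Under Assumption 2 with bounded $\eta$, the same holds for simplex weights.*

Both results are proved in Appendix A.5. We next consider rectangular layers. Let $F_1$ be the GOE Tracy–Widom distribution function.

**Theorem 4 (Rectangular Layers).** *Let Assumption 1 hold with $q\to\infty$ and $q/p\to\gamma\in(0,1)$. If*

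$$
m=\mathbb E\|Z\|_{S_1}\Big(\sqrt p-\sqrt q-\frac{\zeta+o(1)}2\big(q^{-1/2}-p^{-1/2}\big)^{1/3}\Big)
$$

*for a fixed $\zeta\in\mathbb R$, then $\mathbb P(G^*\text{ has full rank})\to F_1(\zeta)$.*

*Under Assumption 2, the same limit holds for (1) if $\eta^2\log m\to0$. For bounded $\eta$, the minimizer in (1) has full rank with probability tending to one whenever $m\log^2m=o(pq)$.*

The proof is in Appendix A.6.

## 4 Related Work

**Multi-objective optimization in matrix geometry.** Zhou et al. (2026) derive (1) and state the full-rank hypothesis. Chayti, Mirrokni and Jaggi (2026) treat general norms and point out that optimal weights need not give simultaneous descent for every choice of oracle output. Wang, Zhang and Xu (2026) study rank-deficient minima of the nuclear norm along a matrix line, where the polar factor can be infeasible. These results are deterministic and do not say how often rank is lost.

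**Random convex programs.** The closest earlier work is by Amelunxen and Bürgisser (2012). They express the rank distribution of a random semidefinite program through curvature measures and Mehta-type integrals, and leave the asymptotics of these integrals open. Their model has random right-hand sides and differs from (2). A recent preprint (arXiv:2612.48601) gives leading-order results on the optimal rank of random semidefinite programs. Gaussian comparison (Thrampoulidis et al., 2018) and the Kac–Rice method (Asgari et al., 2025) describe convex estimators in high-dimensional limits, where the proximal map also appears. Identity (3) holds in every dimension, which lets us resolve a single singular value. To our knowledge, (3), (5) and the limit laws are new.

Our change of variables is of Kac–Rice type and uses the parametrization of Minty (1962). The weights $\pi_S$ play the role of the curvature coefficients in Steiner formulas (McCoy and Tropp, 2014).

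## 5 Examples

### 5.1 A Toy Case

Take two tasks on a $2\times2$ layer. The singular values of $Z$ have density $(s_2^2-s_1^2)e^{-(s_1^2+s_2^2)/2}$, so (5) gives

$$
\mathbb P(G^*\text{ has full rank})=\mathbb E\frac{2s_1}{s_1+s_2}=2-\frac\pi2\approx0.429.
$$

This value can be checked without Theorem 1. Split a matrix $X$ orthogonally into its rotation and reflection parts $u,v\in\mathbb R^2$. Then $\|X\|_{S_1}=\sqrt2\max(|u|,|v|)$, and $X$ is singular exactly when $|u|=|v|$.

Along the Gaussian line, let $y_0$ minimize $|u|$. It has density $\frac12(1+y^2)^{-3/2}$. Given $y_0$, the variables $|u(y_0)|^2\sim\chi_1^2$ and $|v(y_0)|^2\sim(1+y_0^2)\chi_2^2$ are independent. The optimum is nonsingular when $|u(y_0)|>|v(y_0)|$, or in the symmetric case. The total probability is

$$
2\Big(1-\mathbb E\sqrt{\tfrac{1+y_0^2}{2+y_0^2}}\Big)=2-\frac\pi2 .
$$

### 5.2 Typical Layer Sizes

The table evaluates the asymptotic failure probability of Theorem 3(a) at three task counts used by Zhou et al. (2026). The entries are values of the formula, not measurements on trained networks.

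| Layer | $m=3$ | $m=11$ | $m=40$ |
|---|---|---|---|
| $64\times64$ | 3.7% | 18% | 62% |
| $256\times256$ | 0.92% | 4.6% | 18% |
| $1024\times1024$ | 0.23% | 1.2% | 4.5% |

For a layer with $p=4q$, the transition in Theorem 4 occurs only at $m\approx0.48\,pq$.

### 5.3 Semidefinite Relaxations

The method also applies outside multi-task learning. Maximize $\langle X_0,W\rangle$ over $n\times n$ matrices $W\succeq0$ of trace one, subject to $\langle B_j,W\rangle=0$ for $1\le j\le r$. Here $X_0,B_1,\dots,B_r$ are independent traceless GOE matrices and $1\le r<\binom{n+1}2-1$. If $a_1>\dots>a_n$ are GOE eigenvalues, Appendix A.3 shows that

$$
\mathbb P(\text{the solution has rank one})=\mathbb P\Big(\sum_{j=2}^n\operatorname{Bernoulli}\Big(\frac{a_1-a_2}{a_1-a_j}\Big)\ge r\Big), \tag{7}
$$

where the Bernoulli variables are independent given the eigenvalues.

## 6 Conclusion

For Gaussian tasks, one random variable $R$ determines how likely the polar factor of the optimal aggregate gradient is to be the steepest common descent direction. The answer depends sharply on the shape of the layer. On a square layer, each added task initially contributes about $1.18/n$ to the failure probability. On a rectangular layer, the transition requires a number of tasks proportional to the number of parameters.

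## References

- D. Amelunxen and P. Bürgisser. Intrinsic volumes of symmetric cones. arXiv:1205.1863, 2012.
- K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.
- P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.
- J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
- E. Candès, C. Sing-Long and J. Trzasko. Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.*, 2013.
- E. M. Chayti, A. Mirrokni and M. Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
- A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
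- O. Feldheim and S. Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.*, 2010.
- J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.
- P. J. Forrester. *Log-Gases and Random Matrices*. Princeton University Press, 2010.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- M. McCoy and J. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.*, 2014.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- *Optimal rank and stability of random semidefinite programs*. Preprint, arXiv:2612.48601.
- J. Ramírez and B. Rider. Diffusion at the random matrix hard edge. *Comm. Math. Phys.*, 2009.
- O. Sener and V. Koltun. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.
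- M. Song and Y. Xia. Linear programming on the Stiefel manifold. arXiv:2301.06918, 2023.
- S. Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.
- C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory*, 2018.
- H. Wang, Y. Zhang and Y. Xu. Smoothing bias and direction recovery at boundary minima of the nuclear norm along matrix lines. arXiv:2611.22963, 2026.
- S. Zhou, K. Lyu, L. Zhang, R. Wang and Y. Sun. MOON: Multi-objective orthonormalized updates for multitask learning. arXiv:2608.11749, 2026.

# Appendix

## A Missing Proofs

### A.1 Cited Results

We use the area formula for locally Lipschitz maps, Gaussian concentration, the Marchenko–Pastur law, and the following facts.

**(F1)** The singular values of $Z$ have density proportional to $\prod_{i<j}(s_j^2-s_i^2)\prod_is_i^{d}e^{-s_i^2/2}$. For $d\ge2$, $\mathbb E\sum_i s_i^{-2}=q/(d-1)$. Also $\mathbb P(s_q>\sqrt p+\sqrt q+t)\le e^{-t^2/2}$.

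**(F2)** For $p=q=n$, the sequence $(\sqrt n\,s_i)_i$ converges in finite-dimensional distributions to $(\xi_i)_i$. Each $\xi_i$ has a continuous law, and $\xi_i\to\infty$ (Ramírez and Rider, 2009; Forrester, 2010). Moreover, $\mathbb P(\xi_1>x)=e^{-x-x^2/2}$, and the density of $s_1$ at zero is $c_n=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)\sim\sqrt n$ (Edelman, 1988).

**(F3)** For $p=q=n$, $\mathbb P(s_i\le ti/\sqrt n)\le(C_0t)^{i^2}$ with an absolute constant $C_0$ (Szarek, 1991). A union bound gives $\max_i i/(\sqrt n\,s_i)=O_{\mathbb P}(1)$.

**(F4)** If $q/p\to\gamma\in(0,1)$, then $2(\sqrt p-\sqrt q-s_1)/(q^{-1/2}-p^{-1/2})^{1/3}$ converges in law to $F_1$ (Feldheim and Sodin, 2010).

**(F5)** If $f$ is a $\Lambda$-Lipschitz norm and $A$ is a standard Gaussian $N\times m$ matrix, then $\mathbb E\min_{|u|=1}f(Au)\ge\mathbb Ef(Z)-\Lambda\sqrt m$ (Gordon, 1985).

**(F6)** If the components of $g:\mathbb R^N\to\mathbb R^N$ lie in the Gaussian Sobolev space $W^{1,2}$, then $\mathbb E(\langle Z,g\rangle-\operatorname{div}g)^2=\mathbb E|g|^2+\mathbb E\operatorname{tr}\big((Dg)^2\big)$ (Bellec and Zhang, 2021).

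**(F7)** A sum of independent Bernoulli variables with variance $V$ takes each value with probability $O(V^{-1/2})$. This is a case of the Kolmogorov–Rogozin inequality.

### A.2 Law of the Optimal Pair

In this subsection, $X,W,J$ denote $X_1,W_1,J_1$, viewed as functions of $Z$. The map $Z\mapsto(X,W)$ is a bijection onto the graph of $\partial f$. Since $X$ is normal to $C$ at $W$, we have $\Pi(cX+W)=W$ for every $c>0$. In particular,

$$
JX=0. \tag{8}
$$

We need two lemmas.

**Lemma 1.** *For $c,\lambda>0$, the map $Z\mapsto Z'=cX+\lambda W$ is a bi-Lipschitz bijection, with $X_\lambda(Z')=cX$ and $W_\lambda(Z')=W$. It preserves $\theta_S$, and for $|S|=r$,*

$$
\pi_S(J_\lambda(Z'))\,dZ'=c^{N-r}\lambda^r\,\pi_S(J(Z))\,dZ .
$$

*Proof.* We have $\Pi(Z'/\lambda)=W$. This gives the two identities and a Lipschitz inverse. The derivative of the map is $M=c(I-J)+\lambda J$, and the chain rule gives $J_\lambda(Z')=\lambda JM^{-1}$. The eigenvectors are therefore unchanged, and each eigenvalue $j$ becomes $\lambda j/(c(1-j)+\lambda j)$. Multiplying by $\det M$ proves the formula. ∎

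**Lemma 2.** *For $\tau>0$ and $\theta\in[0,1]$,*

$$
\frac{(r-1)!}{(2\pi)^{r/2}}\int_{\mathbb R^r}\frac{e^{-\tau^2|y|^2/2}}{(1+|y|^2)^{(r+1)/2}}\big\{r(1-\theta)+\tau^2|y|^2\theta\big\}\,dy=\int_0^\infty u^{r-1}e^{-u\tau-u^2/2}\big\{r(1-\theta)+u\tau\theta\big\}\,du .
$$

*Proof.* For $\theta=0$, both sides equal

$$
\frac{r\,2^{r/2-1}\,\Gamma(\frac{r+1}2)}{\sqrt\pi}\int_0^\infty\frac{w^{r/2-1}e^{-\tau^2w/2}}{(1+w)^{(r+1)/2}}\,dw .
$$

On the left, use polar coordinates with $w=|y|^2$ and the duplication formula for $\Gamma$. On the right, insert

$$
e^{-u\tau}=\int_0^\infty \frac{u}{\sqrt{2\pi w^3}}\,e^{-u^2/(2w)-\tau^2w/2}\,dw
$$

and integrate over $u$. Applying $-\frac\tau r\,\partial_\tau$ to the case $\theta=0$ gives the case $\theta=1$. Both sides are affine in $\theta$. ∎

*Proof of Theorem 1.*

**Uniqueness.** The matrix $A=[X_0,B]$ almost surely has full column rank, so $X^*\ne0$. Minimizers $y$ correspond to maximizers of the first coordinate on the convex body $\{u:f(Au)\le1\}$. The law of $A$ is invariant under right rotations, so we may replace that coordinate by an independent uniformly random linear functional. Its maximizer is almost surely unique, because a support function is differentiable almost everywhere. Similarly, $W^*$ maximizes $\langle X_0,\cdot\rangle$ on $C\cap\ker B^\top$, and so is almost surely unique given $B$.

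**Change of variables.** We parametrize the data by their solution. Choose $Z\notin C$, then $y\in\mathbb R^r$ and $B\in(W^\perp)^r$, and set $X_0=X-By$. By uniqueness, almost every $(X_0,B)$ arises exactly once.

Where $W_N\neq0$, use the first $N-1$ rows $B'$ of $B$ as coordinates. The last row $b$ is determined by $B^\top W=0$, and the map $(Z,y,B')\mapsto(X_0,B)$ is locally Lipschitz. With $B'$ fixed,

$$
dX_0=(I-J)\,dZ-B\,dy-e_N\langle y,db\rangle,\qquad db=-W_N^{-1}B^\top J\,dZ .
$$

Row operations remove the last term of $dX_0$. The Jacobian is thus $|W_N|^{-r}\mathcal D$, where

$$
\mathcal D=\det\begin{pmatrix}I-J&-B\\B^\top J&0\end{pmatrix}=\sum_{|S|=r}\pi_S\det(B_S)^2 .
$$

Here $B_S$ consists of the rows indexed by $S$ in the eigenbasis of $J$. The second equality follows from the Schur complement and Cauchy–Binet when $I-J$ is invertible, and by continuity otherwise.

Lebesgue measure on $(W^\perp)^r$ is $dB=(|W|/|W_N|)^r\,dB'$. We partition the domain by the first nonzero coordinate of $W$ and use that coordinate in place of the $N$-th. The area formula then gives

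$$
\mathbb E\varphi=\int dy\int_{Z\notin C} dZ\ \frac{\varphi(X,W)}{|W|^r}\int_{(W^\perp)^r}\mathcal D\,\frac{e^{-|X-By|^2/2-|B|^2/2}}{(2\pi)^{N(r+1)/2}}\,dB. \tag{9}
$$

For almost every $Z\in C$ we have $J=I$ and $\mathcal D=0$, so the restriction on $Z$ can be dropped.

**Integration over $B$.** Write $X=X_\perp+\tau W/|W|$, where $X_\perp\perp W$ and $\tau=f(X)/|W|$. Put $\sigma^2=1+|y|^2$. Completing the square shows that the inner integral in (9) equals

$$
(2\pi)^{-(N+r)/2}\,\sigma^{-(N-1)}\,e^{-\tau^2/2-|X_\perp|^2/(2\sigma^2)}\ \widetilde{\mathbb E}\,\mathcal D .
$$

Under $\widetilde{\mathbb E}$, the matrix $B$ is Gaussian with mean $X_\perp y^\top/\sigma^2$ and covariance $P_{W^\perp}\otimes(I-yy^\top/\sigma^2)$.

Fix $S$ with $\pi_S>0$. Then $X_S=0$ by (8), so $(X_\perp)_S=-\tau W_S/|W|$. Rotate the rows and columns of $B_S$ so that $W_S$ and $y$ point along the first axes. The entries are now independent. Their variances equal one, multiplied by $1-\theta_S$ in the first row and by $\sigma^{-2}$ in the first column. Only the $(1,1)$ entry can have a nonzero mean, and the square of that mean is $\tau^2|y|^2\theta_S/\sigma^4$. In the permutation expansion of $\det(B_S)^2$, all cross terms therefore have mean zero. Hence

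$$
\widetilde{\mathbb E}\det(B_S)^2=(r-1)!\,\sigma^{-2}\big\{r(1-\theta_S)+\sigma^{-2}\tau^2|y|^2\theta_S\big\}.
$$

**Rescaling.** For each $y$, replace $X$ by $\sigma X$, using Lemma 1 with $(c,\lambda)=(\sigma,1)$. This leaves $\varphi$ unchanged and contributes the factor $\sigma^{N-r}$. We obtain

$$
\mathbb E\varphi=\int\frac{\varphi\,e^{-|X|^2/2}}{(2\pi)^{N/2}|W|^r}\sum_{|S|=r}\pi_S\,\mathcal I(\tau,\theta_S)\,dZ,
$$

where $\mathcal I$ is the left side of Lemma 2. Apply that lemma and substitute $u=\lambda|W|$. Since $u\tau=\lambda f(X)$ and $|X|^2+2u\tau+u^2=|X+\lambda W|^2$,

$$
\mathbb E\varphi=\int_0^\infty\frac{d\lambda}\lambda\int\varphi\,\frac{e^{-|X+\lambda W|^2/2}}{(2\pi)^{N/2}}\sum_{|S|=r}\lambda^r\pi_S\big\{r(1-\theta_S)+\lambda f(X)\theta_S\big\}\,dZ .
$$

Lemma 1 with $c=1$ turns this into (3). ∎

### A.3 Exact Rank Law

The next lemma gives a condition under which the integral over $\lambda$ can be evaluated.

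**Lemma 3.** *Suppose that, for almost every $(Z,\lambda)$, we have $\varphi(X_\lambda,W_\lambda)=\mathbf 1\{\lambda<\lambda_0(Z)\}$. Suppose also that $J_\lambda=\lambda H(Z)$ and $H(Z)W_\lambda=0$ for $\lambda<\lambda_0$. If $h_e$ are the eigenvalues of $H(Z)$, then*

$$
\mathbb E\varphi(X^*,W^*)=\mathbb P\Big(\sum_e\operatorname{Bernoulli}(\lambda_0h_e)\ge r\Big),
$$

*where the summands are independent given $Z$.*

*Proof.* Condition on $Z$. Let $K$ be the Bernoulli sum with parameters $\lambda h_e$, and let $K_{-e}$ omit the summand $e$. Counting the successes on the event $K=r$ gives

$$
\sum_e j_e\,\mathbb P(K_{-e}=r-1)=r\,\mathbb P(K=r), \tag{10}
$$

an identity valid for any parameters $j_e$. It follows that

$$
\frac{d}{d\lambda}\mathbb P(K\ge r)=\sum_eh_e\,\mathbb P(K_{-e}=r-1)=\frac r\lambda\,\mathbb P(K=r).
$$

Since $J_\lambda W_\lambda=0$, we have $\theta_S=0$ whenever $\pi_S>0$. The integrand of (3) is therefore this derivative. Integrate from $0$ to $\lambda_0$ and average over $Z$. ∎

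*Proof of Theorem 2.* For the nuclear norm, $\lambda W_\lambda$ is obtained from $Z$ by replacing each $s_i$ with $\bar s_i$. In the singular bases of $Z$, its derivative has the eigenvectors

$$
E_{ij}-E_{ji},\quad E_{ij}+E_{ji}\ \ (i<j\le q);\qquad E_{ai}\ \ (a>q);\qquad E_{ii},
$$

and the corresponding eigenvalues are those listed in (4) (Candès et al., 2013).

For $s_k<\lambda<s_{k+1}$, the matrix $X_\lambda$ has rank $q-k$ and nuclear norm $\sum_{i>k}(s_i-\lambda)$. Every $S$ with $\pi_S>0$ contains the directions $E_{ii}$ with $i\le k$ and no other diagonal direction. Since $W_\lambda$ is diagonal, $\theta_S=\theta$. Also $\sum_{|S|=r}\pi_S=\mathbb P(K(\lambda)=r\mid Z)$. Thus (3) gives (6).

For $\lambda<s_1$, we have $W_\lambda=\operatorname{Polar}(Z)$ and $J_\lambda=\lambda\,D\operatorname{Polar}(Z)$, which annihilates diagonal matrices. Lemma 3 with $\lambda_0=s_1$ gives (5).

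If $G^*$ has full rank, its only subgradient is its polar factor, whose singular values all equal one. Any polar factor has singular values in $\{0,1\}$. Conversely, for $\lambda>s_1$ the matrix $W_\lambda$ has the singular value $s_1/\lambda\in(0,1)$. By (3), it has probability zero that $G^*$ is rank deficient while all singular values of $W^*$ lie in $\{0,1\}$. ∎

*Proof of (7).* Work in the space of traceless symmetric matrices, with $C=\{W-I/n:W\succeq0,\ \operatorname{tr}W=1\}$. Let $Z$ have eigenvalues $a_j$ and unit eigenvectors $v_j$. Removing the trace does not change the eigenvalue gaps. The matrix $W_\lambda+I/n$ has rank one exactly when $\lambda\le a_1-a_2$, and it then equals $v_1v_1^\top$. The derivative of $Z\mapsto v_1v_1^\top$ has nonzero eigenvalues $1/(a_1-a_j)$, with eigenvectors $v_1v_j^\top+v_jv_1^\top$ for $j\ge2$. These are orthogonal to $W_\lambda$, so Lemma 3 applies. ∎

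### A.4 Positivity of the Weights

*Proof of Proposition 2.* Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$. Under Assumption 2, the reduction of Section 2 takes the form

$$
z=\frac{\mathbf 1}m+\frac\eta{\sqrt m}\,Uy .
$$

By (F5) and Gaussian concentration, with probability at least $1-2e^{-t^2/2}$,

$$
\sqrt{1+|y^*|^2}\,(1-\delta)\,\mathbb Ef(Z)\le f(X_0+By^*)\le f(X_0)\le(1+\delta)\,\mathbb Ef(Z).
$$

On this event, $|y^*|^2\le4\delta/(1-\delta)^2$.

The law of $y^*$ is rotation invariant, and each row of $U$ has norm $\sqrt{r/m}$. A uniform unit vector in $\mathbb R^r$ has first coordinate at least $a\ge0$ with probability at most $e^{-ra^2/2}$. Therefore

$$
\mathbb P\big(z_i^*\le0\ \big|\ |y^*|\big)\le\exp\big(-1/(2\eta^2|y^*|^2)\big).
$$

A union bound over $i$ finishes the proof. ∎

### A.5 Square Layers

Put $\kappa=8/(3\pi)$, so that $x=r/(\kappa n)$. Let $h=\sum_{i<j}2/(s_i+s_j)$, so that $\mathbb E[R\mid Z]=s_1h$.

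**Lemma 4.** *We have $h/n^{3/2}\to\kappa$ in probability. The same holds for the corresponding sum over the singular values of a standard Gaussian $(n+1)\times(n-1)$ matrix.*

*Proof.* The empirical law of $s_i/\sqrt n$ converges to $\nu(da)=\pi^{-1}\sqrt{4-a^2}\,da$ on $[0,2]$. By (F3), the pairs with $i,j\le\epsilon n$ contribute at most

$$
O_{\mathbb P}(\sqrt n)\sum_{i,j\le\epsilon n}\frac1{i+j}=\epsilon\cdot O_{\mathbb P}(n^{3/2}).
$$

On the other pairs, $(s_i+s_j)/\sqrt n$ is bounded away from zero with probability tending to one. Hence $h/n^{3/2}\to\iint(a+b)^{-1}\nu(da)\nu(db)$.

The Hilbert transform of the semicircle law gives

$$
\mathrm{p.v.}\!\int\Big(\frac1{a-b}+\frac1{a+b}\Big)\nu(db)=a\qquad(0<a<2).
$$

Integrating against $\nu(da)$ removes the antisymmetric term, so the limit is $\int a\,\nu(da)=\kappa$.

The rectangular matrix has the same limiting law. Its singular values dominate those of a square submatrix, so the consequence of (F3) holds for it too. ∎

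*Proof of Theorem 3(a).* By passing to subsequences, we may assume that $x\to x_0\ge0$.

**The case $x_0>0$.** We have $\operatorname{Var}(R\mid Z)\le s_1h=O_{\mathbb P}(n)$. Lemma 4 and (F2) show that $R/(\kappa n)$ converges in law to $\xi_1$. The claim follows from (5).

**The case $x_0=0$.** We must show that $\mathbb P(R<r)\sim x$. We may assume that $r$ is either constant or tends to infinity.

Change variables to $t=s_1$ and $u_i=(s_{i+1}^2-t^2)^{1/2}$ for $i<n$. By (F1), their joint density is

$$
c_n\,e^{-nt^2/2}\,\rho(u)\prod_i\frac{u_i}{\sqrt{u_i^2+t^2}},
$$

where $\rho$ is the singular value density of a standard Gaussian $(n+1)\times(n-1)$ matrix. Substituting $t=ax/\sqrt n$ gives

$$
\mathbb P(R<r)=\frac{c_n\,x}{\sqrt n}\int_0^\infty e^{-a^2x^2/2}\ \mathbb E_\rho\Big[\mathbb P(R<r\mid t,u)\prod_i\frac{u_i}{\sqrt{u_i^2+t^2}}\Big]\,da. \tag{11}
$$

Fix $a>0$. By (F1), $\mathbb E_\rho\, t^2\sum_iu_i^{-2}\le a^2x^2\to0$. Thus, in probability, the product tends to one, $s_{i+1}/u_i\to1$ uniformly in $i$, and the largest parameter of $R$ tends to zero. The pairs containing $s_1$ contribute at most $2\sum_iu_i^{-1}=O_{\mathbb P}(n)$ to $h$. By Lemma 4, the conditional mean of $R$ is $ar(1+o_{\mathbb P}(1))$.

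For constant $r$, the integrand in (11) therefore tends to $\mathbb P(\operatorname{Poisson}(ar)<r)$. For $r\to\infty$ and $a\neq1$, it tends to $\mathbf 1\{a<1\}$. Each of these limits has integral one.

It remains to justify the passage to the limit. By (F1), the region where $t>\sqrt n$ or $u_{n-1}>3\sqrt n$ contributes $O(e^{-n/2})=o(x)$ to (11). Elsewhere, every parameter of $R$ is at least $t/(4\sqrt n)$, so the conditional mean is at least $ar/16$. For $a\ge32$, this gives

$$
\mathbb P(R<r\mid t,u)\le e^r\,\mathbb E[e^{-R}\mid t,u]\le e^{r-ar/32}\le e^{1-a/32}.
$$

Dominated convergence and $c_n\sim\sqrt n$ prove the claim. ∎

*Proof of Theorem 3(b).* Fix $\epsilon\in(0,1)$. Put $\lambda_\pm=(1\pm\epsilon)x_0/\sqrt n$ and $k_\pm=\#\{i:s_i<\lambda_\pm\}$, so that $k_+=O_{\mathbb P}(1)$. We first show that

$$
Q:=r\int_{\lambda_-}^{\lambda_+}\mathbb P(K(\lambda)=r\mid Z)\,\frac{d\lambda}\lambda\ \ge\ 1-o_{\mathbb P}(1). \tag{12}
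$$

Every parameter in (4) is nondecreasing in $\lambda$. Attaching one independent uniform variable to each parameter makes $K(\lambda)$ a nondecreasing process. For $\lambda\le\lambda_+$, write $K=K_0+K_1$, where $K_0$ collects the parameters $2\lambda/(s_i+s_j)$ with $k_+<i<j$.

By (F3), $\lambda_+\sum_i s_i^{-1}=O_{\mathbb P}(\log n)$. For $i\le k_+<j$, the two parameters of the pair $(i,j)$ sum to at most $3\lambda_+/s_j$. Consequently,

$$
\mathbb E[K_1(\lambda_+)\mid Z]\le k_+^2+3k_+\lambda_+\sum_j s_j^{-1}=O_{\mathbb P}(\log n),\qquad \mathbb E[K_0(\lambda_\pm)\mid Z]=\lambda_\pm h-O_{\mathbb P}(\log n).
$$

Lemma 4 gives $\lambda_\pm h=(1\pm\epsilon+o_{\mathbb P}(1))r$. By Chebyshev's inequality, $K$ first reaches level $r$ inside $[\lambda_-,\lambda_+]$ with probability tending to one.

This crossing is unlikely to be caused by $K_1$. With probability tending to one, the parameters with $i,j>n/2$ are all of order $1/n$ throughout the interval, so $\operatorname{Var}(K_0(\lambda)\mid Z)$ is at least a constant times $n$ there. Condition on $Z$ and on the process $K_1$. For a given unit jump of $K_1$ to cause the crossing, $K_0$ must take one specified value at a specified time. By (F7) and a union bound, the total probability is $O(K_1(\lambda_+)/\sqrt n)=o_{\mathbb P}(1)$.

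Hence, with conditional probability $1-o_{\mathbb P}(1)$ given $Z$, a jump of $K_0$ takes $K$ from $r-1$ to $r$ inside the interval. The parameters of $K_0$ are linear in $\lambda$, so this probability equals

$$
\int_{\lambda_-}^{\lambda_+}\sum_{e\text{ in }K_0}\frac{j_e}\lambda\,\mathbb P(K_{-e}(\lambda)=r-1\mid Z)\,d\lambda .
$$

By (10), it is at most $Q$. This proves (12).

Now fix $k$. In (6) we have $\theta\le k/n$, and the second term in braces is nonnegative. Therefore

$$
\mathbb P(\operatorname{rank}G^*=n-k)\ge\Big(1-\frac kn\Big)\,\mathbb E\big[Q\,\mathbf 1\{k_-=k_+=k\}\big]\ge\mathbb P(k_-=k_+=k)-o(1).
$$

Letting $n\to\infty$ and then $\epsilon\to0$, we obtain from (F2) that

$$
\liminf_n\mathbb P(\operatorname{rank}G^*=n-k)\ge\mathbb P(\#\{i:\xi_i\le x_0\}=k).
$$

The right sides sum to one over $k$, so these lower bounds imply convergence in distribution. ∎

*The simplex statements in Theorem 3.* Apply Proposition 2 with $\Lambda=t=\sqrt n$. Since $\mathbb E\|Z\|_{S_1}\sim\kappa n^{3/2}$, we have $\delta=O(n^{-1/2})$. The solutions of (1) and (2) then differ with probability $e^{-\Omega(\sqrt n)}=o(1/n)$. ∎

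*Proof of Corollary 1.* Apply Theorem 1 to $f(X)=\sum_l\omega_l\|X^l\|_{S_1}$. In layer $l$, the matrix $\lambda W_\lambda$ clips the singular values of $Z^l$ at $\lambda\omega_l$. Lemma 3 applies with

$$
\lambda_0=\min_l s_1^l/\omega_l,\qquad H=\bigoplus_l\omega_l\,D\operatorname{Polar}(Z^l).
$$

By Lemma 4 and Chebyshev's inequality, the resulting Bernoulli sum divided by $\kappa n$ converges in law to $\min_l\xi_1^l/\omega_l$, where the $\xi_1^l$ are independent copies of $\xi_1$. This minimum exceeds $x_0$ with probability $\prod_l\exp(-\omega_lx_0-\omega_l^2x_0^2/2)$. The simplex statement follows as above, because $f$ is $\sqrt n$-Lipschitz and $\mathbb Ef(Z)\sim\kappa n^{3/2}$. ∎

### A.6 Rectangular Layers

*Proof of Theorem 4.* Now let

$$
h=\operatorname{div}\operatorname{Polar}(Z)=\sum_{i<j}\frac2{s_i+s_j}+d\sum_i\frac1{s_i},
$$

so that again $\mathbb E[R\mid Z]=s_1h$. Since $4/(s_i+s_j)^2\le(s_i^{-2}+s_j^{-2})/2$, fact (F1) gives

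$$
\mathbb E\operatorname{tr}\big((D\operatorname{Polar}(Z))^2\big)\le\Big(d+\frac{q-1}2\Big)\frac q{d-1}=O(q).
$$

The polar map is bounded, and it is smooth outside an algebraic set of codimension $d+1\ge3$. It is therefore smooth on almost every coordinate line, and by the last bound it lies in the Gaussian space $W^{1,2}$. Since $\langle Z,\operatorname{Polar}(Z)\rangle=\|Z\|_{S_1}$, fact (F6) yields $\mathbb E(\|Z\|_{S_1}-h)^2=O(q)$.

We also have $\operatorname{Var}\|Z\|_{S_1}\le q$ and $\operatorname{Var}(R\mid Z)\le pq$. The mean $\mathbb E\|Z\|_{S_1}$ has order $q^{3/2}$, and $s_1=O_{\mathbb P}(\sqrt q)$. Together these give

$$
\frac R{\mathbb E\|Z\|_{S_1}}=s_1+O_{\mathbb P}(q^{-1/2}).
$$

The error is negligible on the scale $q^{-1/6}$ of (F4). The limit $F_1(\zeta)$ follows from (5).

For the simplex statements, write $\mathbb E\|Z\|_{S_1}\sim\mu_\gamma\,q\sqrt p$. Here $\mu_\gamma$ is the mean of the limiting law of $s_i/\sqrt p$, and it strictly exceeds the lower edge $1-\sqrt\gamma$ of that law. Apply Proposition 2 with $\Lambda=\sqrt q$ and $t=(pq)^{1/4}$.

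At the transition, $\delta^2\to(1-\sqrt\gamma)/\mu_\gamma<1$. The bound therefore tends to zero when $\eta^2\log m\to0$.

If instead $m\log^2m=o(pq)$, then $\delta\log m\to0$, so the bound tends to zero for bounded $\eta$. In this range $\mathbb P(R\ge r)\to1$, because $R$ has order $pq$. ∎

## B Limitations

The entries of each task gradient are assumed to be independent Gaussians, whereas gradients in trained networks usually have decaying spectra. The exact formulas concern (2), and they transfer to the simplex only up to the error in Proposition 2. In particular, we do not locate the simplex transition for independent tasks on rectangular layers. Finally, we determine when the polar factor stops being optimal, but not how much progress is then lost. The convergence theorems of Zhou et al. (2026) do not use the full-rank hypothesis and are unaffected.
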